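# Spectral norm estimation of matrices with row sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the Frobenius loss, a matrix with sparse rows observed in Gaussian noise can be estimated optimally one row at a time. We show that this fails for the spectral norm. We find the minimax rate, up to constants and in all dimensions, for matrices with rows in an $l_q$-ball, $0\le q<2$, and unconstrained columns. Row-wise estimators can lose a power of the number of rows. Under hard sparsity, a simple column-wise estimator is optimal. Under soft sparsity, for every $q>0$, there are regimes where no polynomial time estimator is optimal, if the bipartite planted clique conjecture holds.

## 1 Introduction

High-dimensional matrices can be estimated accurately when they have some structure, such as low rank or a small support. Klopp and Tsybakov [13] studied a structure that constrains each row separately. For $0\le q<2$, let

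$$\mathbb B_q(s)=\Big\{v\in\mathbb R^{n_2}:\ \sum_j|v_j|^q\le s\Big\},\qquad \mathcal A(q,s)=\{A\in\mathbb R^{n_1\times n_2}:\ A_{i\cdot}\in\mathbb B_q(s)\text{ for all }i\},$$

where $|x|^0=\mathbb I(x\ne0)$. The problem is to estimate $M=(m_{ij})\in\mathcal A(q,s)$ from

$$Y=M+E,\qquad E=(\xi_{ij}),\quad \xi_{ij}\ \text{i.i.d. }\mathcal N(0,1).$$

By [13], the minimax rate in squared Frobenius norm is $n_1$ times the rate for one row. Thus nothing is gained by treating the rows jointly. Related classes are considered under the same loss in [14].

Row sparsity comes from covariance estimation, where the usual loss is the spectral norm [2, 6]. We ask whether the reduction to single rows remains valid for this loss.

The known spectral norm results do not answer this question. In [2, 6] and in the detection problem of [5], both rows and columns are sparse. In [17], the rows have a common support, and the factorized classes of [12] have the unstructured rate $n_1\vee n_2$. For $\mathcal A(0,s)$, the estimator $Y$ and the result of [13] bound the squared spectral risk by $(n_1+n_2)\wedge n_1s\log(en_2/s)$. Considering one column and one row gives the lower bound $n_1+s\log(en_2/s)$.

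Neither bound is sharp. We prove that the minimax rate on $\mathcal A(0,s)$ is

$$n_1+s\log\frac{en_2}{s}+\left\{s\sqrt{n_1\log\Big(1+\frac{n_2}{s\sqrt{n_1}}\Big)}\ \wedge\ n_2\right\}.\tag{1}$$

The last term is the rate for a vector in an $l_1$-ball of radius $s\sqrt{n_1}$, although the entries of $M$ are unbounded. We also obtain the rate for every $q<2$. When $n_2$ is a large enough power of $n_1$, the results are as follows, up to logarithmic factors.

| Estimators | Best squared spectral risk on $\mathcal A(q,s)$ |
|---|---|
| all | $n_1+s\,n_1^{(q\vee1)/2}$ |
| polynomial time (conditionally, if $q>0$) | $n_1+s\,n_1^{1/2+q/4}$ |
| row-wise | $s\,n_1$ |

The closest work in method is that of Collier and Dalalyan [7]. They estimate the sum of a family of vectors, most of which vanish, and show that group thresholding improves polynomially on entrywise thresholding. In our problem, up to $n_1s$ columns can contain a large entry, so we select columns by a truncated norm instead.

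Section 2 contains the lower bounds, and Section 3 the estimators and the matching upper bounds. The longer proofs are in the appendix.

### 1.1 Definitions and notation

We write $\|A\|$ for the spectral norm and $\|A\|_2$ for the Euclidean or Frobenius norm. Positive constants $c,C$ depend only on $q$ and may change from line to line.

We assume that $s\ge1$ and, if $q=0$, that $s\le n_2$ is an integer. For $q>0$ and $s<1$, the rate is $n_1s^{2/q}$, as shown by the zero estimator and by a single column with entries $\pm s^{1/q}$. For a known noise variance $\sigma^2$, replace $s$ by $s\sigma^{-q}$ and multiply the risks by $\sigma^2$.

For $0\le r<2$ and $R\ge1$, set

$$\eta_r(R)=R^{2/r}\ \wedge\ R\log^{1-r/2}\Big(1+\frac{n_2}R\Big)\ \wedge\ n_2,\qquad R^{2/0}:=\infty .$$

Up to constants depending on $r$, this is the minimax squared Euclidean risk for estimating $v\in\mathbb B_r(R)$ from an $\mathcal N(v,I)$ observation; see [3, 9] and [11, Chapter 11]. (The maxima in the corresponding formulas of the arXiv version of [13] should be read as minima.) Note that

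$$\eta_r(R)\ge(\log2)(R\wedge n_2).\tag{2}$$

With $\bar q=q\vee1$, define

$$\psi_q(s)=n_1+\eta_q\big(sn_1^{q/2}\big)+\eta_{\bar q}\big(sn_1^{\bar q/2}\big).$$

For $q=0$, this is of order (1). Indeed, the term $R^2$ in $\eta_1$ is active only when the last logarithm in (1) exceeds $n_1$, and then the second term of (1) dominates the third.

## 2 Lower bounds

We first consider arbitrary estimators.

**Theorem 1.** *For all $n_1,n_2\ge1$ and $0\le q<2$,*

$$\inf_{\hat M}\sup_{M\in\mathcal A(q,s)}\mathbb E\|\hat M-M\|^2\ge c\,\psi_q(s).$$

*Proof.* Denote the left-hand side by $\mathcal R$. Putting independent random signs in the first column and zeros elsewhere gives $\mathcal R\ge cn_1$.

Next, let all rows be equal and let $u=n_1^{-1/2}(1,\dots,1)^\top$. The statistic $Y^\top u\sim\mathcal N(M^\top u,I)$ is sufficient, and $M^\top u$ ranges over $\mathbb B_q(sn_1^{q/2})$. Hence

$$\mathcal R\ge c\,\eta_q(sn_1^{q/2})\ge c\,(s\wedge n_2).\tag{3}$$

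It remains to prove that $\mathcal R\ge c\,\eta_1(s\sqrt{n_1})$ for $q<1$. Put $s_0=\lfloor s\rfloor$. By (3), we may assume that $n_2\ge48s_0$. Define

$$n=n_1\wedge\Big\lfloor\frac{n_2}{48s_0}\Big\rfloor^2,\qquad b=\Big\lfloor\frac{n_2}{3s_0\sqrt n}\Big\rfloor,\qquad k=\Big\lceil\sqrt{8n/\log b}\,\Big\rceil .$$

Then $b\ge16$, $k\le3\sqrt n$ and $s_0kb\le n_2$.

As in Maurey's empirical method, we use random sparse rows whose mean is less sparse. Take $s_0$ disjoint blocks of columns, each made of $k$ groups of $b$ columns. In each group $l=1,\dots,s_0k$, mark a uniformly random column $J_l$. For each of the first $n$ rows and each block, put a one in a uniformly chosen marked column of that block. All choices are independent and all other entries are zero, so $M\in\mathcal A(q,s)$.

Given $J=(J_l)$, the observations in different pairs (row, block) are independent. In each of the $ns_0$ pairs above, their law is a uniform mixture of $k$ laws $\mathcal N(e_j,I)$, where the $e_j$ are distinct basis vectors. The $\chi^2$-divergence of this mixture from $\mathcal N(0,I)$ is $(e-1)/k$. Since the $J_l$ are independent, the mutual informations satisfy

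$$\frac1{s_0k}\sum_lI(J_l;Y)\le\frac{I(J;Y)}{s_0k}\le\frac{\mathbb E\,\mathrm{KL}(\mathbb P_{Y|J},\mathbb P_E)}{s_0k}\le\frac{2n}{k^2}\le\frac{\log b}4 .$$

By Fano's inequality, any estimators $\hat J_l$ have average error probability at least $1-1/4-\log2/\log b\ge1/2$.

Now let $u$ be the indicator of the first $n$ rows divided by $\sqrt n$. The vector $v=\mathbb E(M^\top u\mid J)$ equals $\sqrt n/k$ on the marked columns and zero elsewhere. By conditional independence of the rows, $\mathbb E\|M^\top u-v\|_2^2\le s_0$.

Let $\hat J_l$ be the position of the largest coordinate of $\hat M^\top u$ in group $l$. If $\hat J_l\ne J_l$, this group contributes at least $n/(2k^2)$ to $\|\hat M^\top u-v\|_2^2$. Therefore $2\mathcal R+2s_0\ge s_0n/(4k)$. As $s_0\le C\mathcal R$ by (3),

$$\mathcal R\ge c\,s\,\big(n\wedge\sqrt{n\log b}\big).\tag{4}$$

If $n<n_1$, then (4) gives $\mathcal R\ge cs\sqrt n\ge cn_2$, which suffices.

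If $n=n_1$, put $\Lambda=\log(1+n_2/(s\sqrt{n_1}))$, so that $\Lambda\le2\log b$. For $\Lambda\le n_1$, (4) gives the required bound $cs\sqrt{n_1\Lambda}$. For $\Lambda>n_1$, we have $s\sqrt{n_1\Lambda}\le sn_1^{q/2}\Lambda^{1-q/2}$ and $s^2\le s^{2/q}$. Thus $\eta_1(s\sqrt{n_1})\le\eta_q(sn_1^{q/2})$, and (3) applies. ∎

Call an estimator *row-wise* if $\hat M_{i\cdot}=F_i(Y_{i\cdot})$ for some measurable functions $F_i$, which may depend on $n_1,n_2,q,s$. Set

$$\psi^{\rm row}_q(s)=n_1+\Big\{n_1s^{2/q}\ \wedge\ n_1s\log^{1-q/2}\Big(1+\frac{n_2}{n_1s}\Big)\ \wedge\ n_2\Big\}.$$

**Theorem 2.** *Every row-wise estimator satisfies* $\sup_{M\in\mathcal A(q,s)}\mathbb E\|\hat M-M\|^2\ge c\,\psi_q^{\rm row}(s)$.

The proof is in Appendix A.

The last lower bound concerns randomized polynomial time algorithms, which are allowed real arithmetic and Gaussian sampling. It is the only result that uses the following bipartite planted clique conjecture [4, Conjecture 2.3].

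**Assumption 1.** Let $n_1,n_2\to\infty$ be polynomially related, with $k_1=o(\sqrt{n_1})$ and $k_2=o(\sqrt{n_2})$. Consider an $n_1\times n_2$ matrix of independent fair bits, and the same matrix with a uniformly random $k_1\times k_2$ submatrix set to one. No polynomial time test distinguishes them with both error probabilities tending to zero.

**Theorem 3.** *Fix $0<q<2$, $\alpha\ge0$ and $\gamma>2\alpha+q/2$. Let $s=n_1^\alpha$, $n_2=\lceil n_1^\gamma\rceil$ and $n_1\to\infty$. Under Assumption 1, no polynomial time estimator satisfies*

$$\sup_{M\in\mathcal A(q,s)}\mathbb E\|\hat M-M\|^2=o\big(s\,n_1^{1/2+q/4}/\log^2n_1\big).$$

The proof is in Appendix B.

## 3 Minimax rates of convergence

Fix a tuning parameter $L\ge1$ and put $t=4\sqrt L$. Let $\pi(x)$ be the projection of $x$ on $[-t,t]$, and let $h(x)=x-\pi(x)$ be the soft thresholding function, applied entrywise. Since $\pi$ is 1-Lipschitz and bounded by $t$,

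$$|h(\theta+x)-\theta-h(x)|\le2(|\theta|\wedge t)\qquad\text{for all }\theta,x\in\mathbb R.\tag{5}$$

The three lemmas of this section concern a single column $y=\theta+\xi$, where $\theta\in\mathbb R^{n_1}$ and $\xi\sim\mathcal N(0,I)$. For weights $a\in[0,1]^{n_1}$, define

$$T_a(y)=\sum_ia_i\big\{y_i^2\wedge t^2-\mathbb E(\xi_i^2\wedge t^2)\big\},\qquad Q_a(\theta)=\sum_ia_i(\theta_i^2\wedge t^2).$$

**Lemma 1.** *For any unit vector $u$, the variable $Z=u^\top h(\xi)$ satisfies $\mathbb Ee^{Z^2/8}\le1+e^{-4L}$.*

**Lemma 2.** *There is an absolute constant $\kappa\ge1$ such that, for any $B\ge L+\|a\|_2\sqrt L$:*

*(i) if $Q_a(\theta)\le B$, then $\mathbb P\{T_a(y)>2\kappa B\}\le e^{-4L}$;*

*(ii) if $\rho=Q_a(\theta)/(32\kappa B)\ge1$, then $\mathbb P\{T_a(y)\le2\kappa B\}\le e^{-8L\rho}$.*

Both lemmas are proved in Appendix C.

Our first estimator acts on each column separately and needs $O(n_1n_2)$ operations. With $B=L+\sqrt{n_1L}$ and $\mathbf 1=(1,\dots,1)$, set

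$$\tilde M_{\cdot j}=\begin{cases}Y_{\cdot j}&\text{if }T_{\mathbf 1}(Y_{\cdot j})>2\kappa B,\\ h(Y_{\cdot j})&\text{otherwise.}\end{cases}\tag{6}$$

**Theorem 4.** *For $0\le q<2$, $L\ge1$ and $M\in\mathcal A(q,s)$,*

$$\mathbb E\|\tilde M-M\|^2\le C\Big(n_1+s\,n_1^{q/2}\big(L+\sqrt{n_1L}\big)^{1-q/2}+n_2e^{-L}\Big).$$

The proof is in Appendix D. With $L=\log(en_2)$, the estimator depends on neither $q$ nor $s$. In the regime of Theorem 3, it then matches the lower bounds of Theorems 1 and 3 up to logarithmic factors.

To reach $\psi_q(s)$ for $q>0$, we estimate $M^\top u$ separately for each direction $u$. For a unit vector $u\in\mathbb R^{n_1}$, put $a_i=1\wedge(\sqrt L|u_i|)$ and

$$f_u(y)=\begin{cases}u^\top y-\pi\big(u^\top\pi(y)\big)\,\mathbb I\{T_a(y)\le4\kappa L\}&\text{if }q<1,\\ h(u^\top y)&\text{if }q\ge1.\end{cases}$$

The outer projection keeps $f_u(y)$ within distance $t$ of $u^\top y$, as in the limited translation rules of [10]. Define

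$$\omega(L)=\max_{r\in\{q,\bar q\}}n_1^{r/2}L^{1-r/2}.$$

The next lemma, proved in Appendix E, is the main step. Its bound is affine in the numbers $|\theta_i|^q$, so summing it over the columns brings in exactly the constraints on the rows.

**Lemma 3.** *For every unit vector $u$, there are weights $w_i\ge0$ with $\sum_iw_i\le2\omega(L)$ such that, for all $\theta\in\mathbb R^{n_1}$,*

$$\log\mathbb E\exp\Big\{\frac{(f_u(y)-u^\top\theta)^2}{48}\Big\}\le C\Big(e^{-L}+\sum_iw_i|\theta_i|^q\Big).$$

Let $\mathcal U$ be a $1/2$-net of the unit sphere of $\mathbb R^{n_1}$ with $|\mathcal U|\le5^{n_1}$. Then $\|A\|\le2\max_{u\in\mathcal U}\|A^\top u\|_2$ for every $A$. If each of the random vectors $V_u\in\mathbb R^{n_2}$ has independent coordinates, Jensen's inequality gives, for $\lambda>0$,

$$\mathbb E\max_{u\in\mathcal U}\|V_u\|_2^2\le\frac1\lambda\Big(n_1\log5+\max_{u\in\mathcal U}\sum_j\log\mathbb Ee^{\lambda V_{u,j}^2}\Big).\tag{7}$$

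We combine the directional estimates $\hat v_u=(f_u(Y_{\cdot j}))_{j\le n_2}$ by minimum distance, a device familiar from robust mean estimation [15]:

$$\hat M\in\operatorname*{argmin}_{A\in\mathbb R^{n_1\times n_2}}\ \max_{u\in\mathcal U}\|A^\top u-\hat v_u\|_2 .\tag{8}$$

For definiteness, take the minimizer of least Frobenius norm.

**Theorem 5.** *For $0\le q<2$, $L\ge1$ and $M\in\mathcal A(q,s)$, the estimator (8) satisfies*

$$\mathbb E\|\hat M-M\|^2\le C\big(n_1+s\,\omega(L)+n_2e^{-L}\big).$$

*Proof.* By (8), $\|\hat M-M\|\le4\max_{u\in\mathcal U}\|\hat v_u-M^\top u\|_2$. Apply (7) with $\lambda=1/48$, Lemma 3, and the inequality $\sum_j\sum_iw_i|m_{ij}|^q\le2s\,\omega(L)$. ∎

**Corollary 1.** *For all $n_1,n_2\ge1$ and $0\le q<2$,*

$$c\,\psi_q(s)\le\inf_{\hat M}\sup_{M\in\mathcal A(q,s)}\mathbb E\|\hat M-M\|^2\le C\,\psi_q(s).$$

*For $q=0$, this rate is attained by the estimator (6) with a suitable $L$, or by $Y$.*

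**Corollary 2.** *The minimax risk over row-wise estimators is of order $\psi_q^{\rm row}(s)$.*

The corollaries are proved in Appendix F. As an example, take $q=0$, $s\ge\sqrt{n_1}$ and $(n_1s)^2\le n_2\le e^{n_1}$. The optimal rate is $s\sqrt{n_1\log n_2}$, while the best row-wise rate is $sn_1\log n_2$, which is also the Frobenius rate.

For $0<q<2$, we have $\bar q/2<1/2+q/4$. Theorem 3 therefore gives a polynomial gap between the minimax and polynomial time risks whenever $\alpha>1/2-q/4$. For $q>0$, we do not determine the best polynomial time rate in the remaining range $n_2\le s^2n_1^{q/2}$.

## A Proof of Theorem 2

We use the $\chi^2$ form of the bias–variance trade-off, which Derumigny and Schmidt-Hieber [8] applied to sparse vectors.

By Theorem 1, we may assume that $n_2\ge n_1$. Replacing $s$ by $s\wedge(n_2/n_1)$ does not enlarge the class and changes $\psi_q^{\rm row}$ by at most a constant factor. So assume that $n_1s\le n_2$. Put

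$$\Lambda=\log\Big(1+\frac{n_2}{n_1s}\Big),\qquad\mu^2=s^{2/q}\wedge\frac\Lambda2,\qquad k=\Big\lfloor\frac s{1\vee\mu^q}\Big\rfloor,\qquad b=\Big\lfloor\frac{n_2}k\Big\rfloor .$$

Then $1\le k\le s$, $cs\le k\mu^q\le s$, and $e^{\mu^2}-1\le n_2/(2n_1s)\le b/n_1$.

Let all rows equal a random vector $\theta$ supported on $k$ disjoint blocks of size $b$. Independently in each block, $\theta$ is zero with probability $1/2$, and otherwise equals $\mu e_j$ with $j$ uniform in the block. With $\hat v=n_1^{-1}\sum_iF_i(Y_{i\cdot})$, we have $\|\hat M-M\|^2\ge n_1\|\hat v-\theta\|_2^2$. We may assume that the risk is finite.

Fix a block, a value of $\theta$ vanishing on it, and an index $j$ in it. Put $\theta^j=\theta+\mu e_j$. For one row, the $\chi^2$-divergence between the laws under $\theta^j$ and $\theta$ is $e^{\mu^2}-1$. By the Cauchy–Schwarz inequality, the $j$th coordinate $F_{ij}$ of $F_i(Y_{i\cdot})$ satisfies

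$$(\mathbb E_{\theta^j}F_{ij}-\mathbb E_\theta F_{ij})^2\le(b/n_1)\operatorname{Var}_\theta F_{ij}.$$

Averaging over $i$ and using the independence of the rows, we get $(\mathbb E_{\theta^j}\hat v_j-\mathbb E_\theta\hat v_j)^2\le b\operatorname{Var}_\theta\hat v_j$. Consequently,

$$\frac{\mu^2}3\le(\mu-\mathbb E_{\theta^j}\hat v_j)^2+b\operatorname{Var}_\theta\hat v_j+(\mathbb E_\theta\hat v_j)^2\le\mathbb E_{\theta^j}(\hat v_j-\mu)^2+b\,\mathbb E_\theta\hat v_j^2 .$$

Sum over $j$ in the block and divide by $2b$. This shows that the Bayes risk of $\hat v$ on the block, given the other blocks, is at least $\mu^2/6$. The maximal risk of $\hat M$ is thus at least $n_1k\mu^2/6\ge cn_1s\mu^{2-q}$, which is the required bound. ∎

## B Proof of Theorem 3

We transform bits into Gaussian variables as in [16], and then spread the signal by the randomized Hadamard transform of [1]. Rotations are also used in the reductions of [4]. Let $n_1$ be a power of two and put

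$$k_1=\lfloor\sqrt{n_1}/\log n_1\rfloor,\qquad k_2=\lfloor sn_1^{q/4}\rfloor=o(\sqrt{n_2}),\qquad\mu^{-2}=16\log(n_1n_2).$$

Let $\varphi_\mu$ be the $\mathcal N(\mu,1)$ density. Given a binary matrix as in Assumption 1, replace each one by a draw from $\varphi_\mu$. Replace each zero by a draw from the density $p=(2\varphi_0-\varphi_\mu)_+/(1+\delta)$, where

$$\delta=\int(\varphi_\mu-2\varphi_0)_+\le\mathbb P\Big\{\mathcal N(0,1)>\frac{\log2}\mu-\frac\mu2\Big\}\le e^{-1/(8\mu^2)}=(n_1n_2)^{-2}.$$

Rejection sampling of $p$ from $\varphi_0$ has acceptance probability at least $1/2$. Hence $n_1$ attempts per entry suffice for all entries with probability $1-o(1)$.

The mixture $(p+\varphi_\mu)/2$ is within $L_1$-distance $\delta$ of $\varphi_0$. Thus, up to $o(1)$ in total variation, the resulting matrix is $E$ under the null hypothesis. Under the alternative it is $\mu\mathbf 1_{S_1}\mathbf 1_{S_2}^\top+E$, where $S_1\times S_2$ is the planted submatrix.

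Multiply it on the left by $HD$, where $H$ is the orthogonal Hadamard matrix and $D$ is diagonal with independent random signs. The noise remains standard Gaussian and independent of the signal. The signal becomes $M=0$ or $M=\mu HD\mathbf 1_{S_1}\mathbf 1_{S_2}^\top$. In the second case, Hoeffding's inequality gives

$$\mathbb P\Big\{\max_{i,j}|m_{ij}|>n_1^{-1/4}\Big\}\le2n_1\exp\Big(-\frac{\sqrt{n_1}}{2k_1\mu^2}\Big)\to0 .$$

So $M\in\mathcal A(q,s)$ with probability $1-o(1)$, while $\|M\|^2=\mu^2k_1k_2$ is of order $sn_1^{1/2+q/4}/\log^2n_1$.

Suppose that an estimator has the risk stated in the theorem. By Markov's inequality, the test $\|\hat M\|^2>\mu^2k_1k_2/4$ has vanishing error probabilities. This contradicts Assumption 1. ∎

## C Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The variables $h(\xi_i)$ are symmetric and $|h(\xi_i)|\le|\xi_i|$. Hence $\mathbb Ee^{\lambda Z}\le e^{\lambda^2/2}$ for all $\lambda$. Integrating over $\lambda\sim\mathcal N(0,1/2)$ gives $\mathbb Ee^{Z^2/4}\le\sqrt2$.

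Since $\mathbb P(|\xi_1|>t+x)\le e^{-t^2/2}\,\mathbb P(|\xi_1|>x)$ for $x\ge0$, we have $\mathbb EZ^4\le3\,\mathbb Eh(\xi_1)^4\le9e^{-8L}$. Using $e^x\le1+xe^x$, we obtain

$$\mathbb Ee^{Z^2/8}\le1+\tfrac18\big(\mathbb EZ^4\ \mathbb Ee^{Z^2/4}\big)^{1/2}\le1+e^{-4L}.\qquad∎$$

*Proof of Lemma 2.* Write $T=T_a(y)$ and $Q=Q_a(\theta)$. The function $G(x)=\mathbb E\{(x+\xi_1)^2\wedge t^2\}$ is even and nondecreasing in $|x|$, and

$$G''(x)=2\,\mathbb P(|x+\xi_1|<t)-2t\{\varphi_0(t-x)+\varphi_0(t+x)\}\le2 .$$

As $t\ge4$, for $|x|\le t/2$ we have $G''(x)\ge2\,\mathbb P(|\xi_1|<2)-16\varphi_0(2)\ge1$. It follows that $(x^2\wedge t^2)/8\le G(x)-G(0)\le x^2\wedge t^2$, and so

$$Q/8\le\mathbb ET\le Q.\tag{9}$$

Write $|y_i|\wedge t=z_i+\zeta_i$, where $z_i=|\theta_i|\wedge t$ and $|\zeta_i|\le|\xi_i|$. Then

$$T-\mathbb ET=2\sum_ia_iz_i(\zeta_i-\mathbb E\zeta_i)+\sum_ia_i(\zeta_i^2-\mathbb E\zeta_i^2).$$

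Apply the sub-Gaussian Hoeffding inequality to the first sum and the sub-exponential Bernstein inequality to the second [18, Propositions 5.10 and 5.16]. With absolute constants $c_0,C_0$, this gives

$$\mathbb P(|T-\mathbb ET|\ge x)\le C_0\exp\Big\{-c_0\Big(\frac{x^2}Q\wedge\frac{x^2}{\|a\|_2^2}\wedge x\Big)\Big\}.$$

For $x\ge B\vee(Q/16)$, the minimum is at least $Lx/(16B)$. Hence, if $\kappa$ is large enough, the probability is at most $\exp\{-4Lx/(\kappa B)\}$ for all $x\ge\kappa B\vee(Q/16)$. In view of (9), the choice $x=\kappa B$ gives (i), and $x=Q/16=2\kappa B\rho$ gives (ii). ∎

## D Proof of Theorem 4

Put $z_{ij}=|m_{ij}|\wedge t$, $Q_j=\sum_iz_{ij}^2$ and $\tilde\omega=n_1^{q/2}B^{1-q/2}$. Let $\chi_j=\mathbb I\{T_{\mathbf 1}(Y_{\cdot j})\le2\kappa B\}$. By (5), $\tilde M-M=X^{(1)}+X^{(2)}+X^{(3)}$, where

$$X^{(1)}_{ij}=\chi_jh(\xi_{ij}),\qquad X^{(2)}_{ij}=(1-\chi_j)\xi_{ij},\qquad|X^{(3)}_{ij}|\le2\chi_jz_{ij}.$$

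1) Lemma 1 and (7) give

$$\mathbb E\|X^{(1)}\|^2\le\mathbb E\|h(E)\|^2\le C(n_1+n_2e^{-L}).\tag{10}$$

2) The columns of $X^{(2)}$ are independent. For a unit vector $u$, the Cauchy–Schwarz inequality gives

$$\mathbb E\exp\{(u^\top X^{(2)}_{\cdot j})^2/8\}\le1+2\,\mathbb P(\chi_j=0)^{1/2}.$$

This is at most $3$ for every $j$, and at most $1+2e^{-2L}$ if $Q_j\le B$, by Lemma 2(i). Since $\sum_jQ_j\le t^{2-q}n_1s$, the number of columns with $Q_j>B$ is at most $16s\sqrt{n_1}\,L^{(1-q)/2}\le16s\tilde\omega$. By (7),

$$\mathbb E\|X^{(2)}\|^2\le C(n_1+s\tilde\omega+n_2e^{-L}).$$

3) For any $z\in[0,\infty)^{n_1}$, the Cauchy–Schwarz and Hölder inequalities give

$$\Big(\sum_i|u_i|z_i\Big)^2\le\Big(\sum_iu_i^2z_i^q\Big)\sum_iz_i^{2-q}\le n_1^{q/2}\|z\|_2^{2-q}\sum_iu_i^2z_i^q.\tag{11}$$

Apply this to each column and sum over $j$. With $\rho_j=Q_j/(32\kappa B)$, we get

$$\|X^{(3)}\|^2\le4n_1^{q/2}\max_i\sum_j\chi_jz_{ij}^qQ_j^{1-q/2}\le C\tilde\omega\big(s+\max_iU_i\big),\qquad U_i=\sum_{j:\,\rho_j\ge1}z_{ij}^q\rho_j\chi_j .$$

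Set $\lambda=L/t^q$, so that $\lambda z_{ij}^q\le L$. For $\rho_j\ge1$, Lemma 2(ii) gives

$$\mathbb Ee^{\lambda z_{ij}^q\rho_j\chi_j}\le1+\lambda z_{ij}^q\rho_je^{L\rho_j}e^{-8L\rho_j}\le1+\lambda z_{ij}^q .$$

By independence of the columns, $\mathbb Ee^{\lambda U_i}\le e^{\lambda s}$, whence $\mathbb E\max_iU_i\le s+\lambda^{-1}\log n_1$. Finally, since $q<2$,

$$\tilde\omega\lambda^{-1}\log n_1=4^qn_1^{q/2}(B/L)^{1-q/2}\log n_1\le32\,n_1^{1/2+q/4}\log n_1\le Cn_1 .$$

Thus $\mathbb E\|X^{(3)}\|^2\le C(s\tilde\omega+n_1)$, and the theorem follows. ∎

## E Proof of Lemma 3

Write $g=u^\top\xi\sim\mathcal N(0,1)$, $\Delta=f_u(y)-u^\top\theta$ and $W=\sum_iw_i|\theta_i|^q$. Lemma 1 applies both to $Z=u^\top h(\xi)$ and, in dimension one, to $h(g)$.

For $q\ge1$, take $w_i=L^{1-q/2}\|u\|_1^{q-1}|u_i|$. These weights sum to at most $\omega(L)$. By (5) and Jensen's inequality,

$$\Delta^2\le2h(g)^2+8t^{2-q}|u^\top\theta|^q\le2h(g)^2+32W,$$

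and Lemma 1 gives the result.

For $q<1$, take

$$w_i=a_i+u_i^2\,n_1^{q/2}L^{1-q/2}.$$

Since $\sum_ia_i\le\sqrt{n_1L}$, these weights sum to at most $2\omega(L)$. Since $\|a\|_2^2\le L$, Lemma 2 applies with $B=2L$. Put $Q=Q_a(\theta)$ and $\Omega=\{T_a(y)\le4\kappa L\}$. We use three facts.

- Outside $\Omega$, we have $\Delta=g$.
- We always have $|\Delta|\le|g|+t$, so $\mathbb Ee^{\Delta^2/24}\le\sqrt2\,e^{4L/3}\le e^{2L}$.
- We have $Q\le t^{2-q}W\le16LW$, so $Q>2L$ implies $W\ge1/8$.

*Case (1): $W\ge L$.* The second fact gives $\mathbb Ee^{\Delta^2/48}\le e^L\le e^W$.

*Case (2): $Q\ge64\kappa L$.* By Lemma 2(ii), $\mathbb P(\Omega)\le e^{-8L}$. Hence

$$\mathbb Ee^{\Delta^2/48}\le\mathbb Ee^{g^2/48}+\big(e^{2L}\,\mathbb P(\Omega)\big)^{1/2}\le3\le e^{16W}.$$

*Case (3): $W<L$ and $Q<64\kappa L$.* Put $z_i=|\theta_i|\wedge t$ and $\beta=\sum_i|u_i|z_i$. We first show that

$$\beta^2\le CW.\tag{12}$$

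If $W=0$, then $\beta=0$. Otherwise let $I=\{i:a_i=1\}$. Since $\sum_{i\in I}z_i^2\le Q\le CL$, inequality (11) yields

$$\Big(\sum_{i\in I}|u_i|z_i\Big)^2\le Cn_1^{q/2}L^{1-q/2}\sum_iu_i^2|\theta_i|^q\le CW.$$

For $i\notin I$, we have $|u_i|=a_i/\sqrt L$. Put $\tau=\sqrt{L/W}\ge1$. As $q<1$, considering $z\le\tau$ and $z>\tau$ separately shows that $z\le\tau z^q+z^2/\tau$ for all $z\ge0$. Therefore

$$\sum_{i\notin I}|u_i|z_i\le\frac{\tau W+Q/\tau}{\sqrt L}\le(1+64\kappa)\sqrt W,$$

which proves (12).

Let $S=u^\top(h(y)-\theta)$. By (5), $|S|\le|Z|+2\beta$. On $\Omega$ we have $\Delta=g-\pi(g-S)$, and so

$$|\Delta|\le|h(g)|+|Z|+2\beta .$$

By (12), the Cauchy–Schwarz inequality and Lemma 1,

$$\mathbb E\big[e^{\Delta^2/48}\mathbb I_\Omega\big]\le e^{CW}\big(\mathbb Ee^{h(g)^2/8}\ \mathbb Ee^{Z^2/8}\big)^{1/2}\le e^{CW}(1+e^{-4L}).$$

On the complement,

$$\mathbb E\big[e^{g^2/48}\mathbb I_{\Omega^c}\big]\le2\,\mathbb P(\Omega^c)^{1/2}\le2e^{-2L}+16W.$$

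Here we used Lemma 2(i) if $Q\le2L$, and $W\ge1/8$ otherwise. The sum of the two bounds is at most $\exp\{C(W+e^{-L})\}$. ∎

## F Proofs of Corollaries 1 and 2

The lower bounds are Theorems 1 and 2. For the upper bounds, note that $Y$ has risk at most $C(n_1+n_2)$, by (7). For $q>0$, the zero estimator has risk at most $\|M\|_2^2\le n_1s^{2/q}$.

*Proof of Corollary 1.* Let $L>0$ be the unique solution of $s\,\omega(L)=n_2e^{-L}$. Let $r\in\{q,\bar q\}$ attain the maximum in $\omega(L)$, and put $R=sn_1^{r/2}$. Then $RL^{1-r/2}=n_2e^{-L}$.

If $L<1$, then $n_2\le eR$. By (2), $n_2\le C\eta_r(R)$, so $Y$ attains the rate.

If $L\ge1$, then $L\le\log(n_2/R)$, and

$$s\,\omega(L)\le R\log^{1-r/2}(1+n_2/R)\ \wedge\ n_2 .$$

Theorem 5 gives the risk bound $C(n_1+s\,\omega(L))$. For $q=0$, Theorem 4 gives the same bound.

It remains to account for the term $R^{2/r}$ in $\eta_r(R)$ when $r>0$. If $r=q$, this term equals $n_1s^{2/q}$ and is attained by the zero estimator. If $r=1>q$, then $L\le n_1$ by the choice of $r$, so $s\,\omega(L)=R\sqrt L\le R^2$. ∎

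*Proof of Corollary 2.* The estimators $0$, $Y$ and $h(Y)$ are row-wise. If $n_2<en_1s$, the middle term in the braces defining $\psi_q^{\rm row}$ is at least $cn_2$, so $0$ or $Y$ attains the rate. Otherwise take $L=\log(n_2/(n_1s))\ge1$. By (5) and (10),

$$\mathbb E\|h(Y)-M\|^2\le2\,\mathbb E\|h(E)\|^2+8t^{2-q}n_1s\le Cn_1sL^{1-q/2}.$$

The best of the three estimators therefore attains $\psi_q^{\rm row}(s)$. ∎
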